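# Multiscaling at the ferromagnetic–spin glass transition point: the possible finite size corrections for Gaussian disorder, and a $p$-spin model that produces them all

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the sample-to-sample finite size corrections of the free energy in systems with Gaussian disorder. The possible limit laws are exactly the convex nondecreasing functions of one Gaussian variable. When the energies have variance at most $N$, the possible growth indices $\zeta(q)$ of the moments are exactly the convex functions with $0\le\zeta(q)\le q/2$. All these laws and indices occur in the Ising $p$-spin glass, for any fixed $p\ge3$ and any fixed temperature including zero. It suffices to add an $N$-dependent function of the magnetization, tuned to the onset of ferromagnetism. In the other direction, a system with $k$ symmetry classes of configurations has at most $k$ linear pieces in $\zeta$. The usual ferromagnetic $p$-spin coupling, with $p\ge3$ fixed, gives at most two.

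---

Saakian [1] proposed to recognize a complex system by multiscaling: different moments of the finite size correction to its free energy should grow with independent indices. His example was the Random Energy Model (REM) [2] on the border between the ferromagnetic (FM) and spin glass (SG) phases, which is the decoding threshold of Sourlas' code [3]. He asked for generalizations with other scalings, and whether every multiscaling has a corresponding REM. He also suggested that one such model could describe the corrections of another.

Fluctuations have since been studied one model at a time. Limit laws are known for the REM and the high temperature $p$-spin model [4], for several spherical models [5,6], and for even Ising models in a fixed field [7,8]. Without a field, variance bounds of order $o(N)$ were proved in [8,9], and the preprint [10] obtains the index $1/6$ for $p=2$ at low positive temperature. For $p\ge3$ the low temperature phase has full replica symmetry breaking [11], although simulations for $p=3$ show REM-like corrections [12].

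Here we answer Saakian's questions for Gaussian disorder. The main result, Theorem A, says that for fixed $p\ge3$ a tuned $p$-spin ferromagnet reproduces the correction of any other Gaussian system, up to logarithmic errors. The noise amplitude of that system must be below $\sqrt N$ by a power of $\ln N$. The classification follows (Theorem B). An analogue for the thresholds of monotone Boolean functions was proved in [13]. We then treat the ordinary couplings (Theorem C) and show what multiscaling implies about the structure of a system (Theorem D).

A *Gaussian system* is a finite set $\Sigma$ with
$$H(\sigma)=g\cdot\varphi_\sigma+V(\sigma),\qquad F=\frac1\beta\ln\sum_{\sigma\in\Sigma}e^{\beta H(\sigma)}.\tag{1}$$
Here $H$ is minus the energy, $g$ is a standard Gaussian vector, and $\varphi_\sigma$ and $V$ are deterministic. We fix $\beta\in(0,\infty]$, with $F=\max H$ at $\beta=\infty$. The noise amplitude is $L=\max|\varphi_\sigma|$. The *correction* $\Delta$ is $F$ minus its median. For a sequence of systems with $L^2\le N$, the *spectrum* is
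$$\zeta(q)=\lim_{N\to\infty}\frac{\ln(1+\mathbb E|\Delta|^q)}{\ln N},\qquad q>0,\tag{2}$$
when this limit exists. Multiscaling means that $\zeta$ is not linear. Note that (2) records only growing moments.

We write $G$ for the Gibbs measure, $\langle\cdot\rangle$ for its average, and $\Phi$ for the normal distribution function. The constants $c,C>0$, and those implied by $\asymp$, depend only on fixed parameters such as $p,\beta,q$. We always take $N$ large.

We use three known facts.

1. *Ehrhard's inequality* [14]. For the standard Gaussian measure $\mathbb P$, the function $\Phi^{-1}(\mathbb P(A))$ is concave under Minkowski combinations of convex sets $A$.
2. *Prékopa's theorem* [15]. Marginals of log-concave functions are log-concave. We also use that a real log-concave variable $Y$ has exponential tails on the scale of its standard deviation, and that $\mathbb EY^q\asymp(\mathbb EY)^q$ if $Y\ge0$.
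3. *Hargé's inequality* [16]. If $Q$ has a log-concave density with respect to $\mathbb P$ and has mean $\bar g$, then $\mathbb E_Q\phi(g)\le\mathbb E\phi(g+\bar g)$ for convex $\phi$. Lipschitz functions obey the usual Gaussian concentration bound under such a $Q$ [17].

The function $F$ is convex and $L$-Lipschitz in $g$. So $\Phi^{-1}(\mathbb P(F\le y))$ is concave in $y$, and by Gaussian isoperimetry it grows at rate at least $1/L$. Inverting it gives
$$\Delta\overset{d}{=}f(z),\qquad f\text{ convex, nondecreasing and $L$-Lipschitz},\quad f(0)=0,\tag{3}$$
where $z$ is standard normal. This use of Ehrhard's inequality is known; see [18]. By convexity $|f(-t)|\le f(t)$ for $t\ge0$, so
$$\mathbb E|\Delta|^q\le2\,\mathbb E\Delta_+^q\le CL^q.\tag{4}$$
In particular, the free energy cannot have the variance of order $N^{3/2}$ reported in [1]. We will see that the indices $1/2$ and $3/2$ found there belong to the susceptibility.

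Call a permutation of $\Sigma$ a *symmetry* if it preserves the joint law of the $H(\sigma)$. The orbits of the group of symmetries are the *symmetry classes*.

**Lemma 1.** *Suppose that there is one symmetry class, and let $\eta$ be an independent standard Gumbel variable. Then $F+\eta/\beta$ has a log-concave law. If $s^2=\operatorname{Var}F$, then*
$$\mathbb P\big(|F-\mathbb EF|>t(1+s)\big)\le Ce^{-ct}.$$

*Proof.* Let $\beta<\infty$ and take independent Gumbel variables $\eta_\sigma$. The maximum $M$ of $H(\sigma)+\eta_\sigma/\beta$ has the law of $F+\eta/\beta$. By symmetry, conditioning on the identity of the maximizer does not change this law. The conditioning restricts the log-concave vector $(g,(\eta_\sigma))$ to a convex set on which $M$ is affine. So Prékopa's theorem applies, and the tail bound follows. The case $\beta=\infty$ is a weak limit. ∎

Now take $N$ spins $\sigma_i=\pm1$, fix $p\ge3$, and let
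$$H(\sigma)=H_0(\sigma)+V(m),\qquad H_0(\sigma)=\sqrt{N\Big/\tbinom Np}\sum_{i_1<\dots<i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\tag{5}$$
where $m=N^{-1}\sum_i\sigma_i$. The covariance of $H_0$ is $N\xi_N(R)$, where $R=\sigma\cdot\tau/N$ and $\xi_N$ is the normalized Krawtchouk polynomial of degree $p$. The ferromagnetic coupling of [1] is $V=J_0N\xi_N(m)$. The polynomial $\xi_N(R)-R^p$ has coefficients $O(1/N)$ and vanishes at $\pm1$. Hence
$$1-\xi_N(R)\ge\tfrac12(1-R^2).\tag{6}$$

Let $\Sigma_m$ be the sector of magnetization $m$. Let $F_m$ be the free energy of $H_0$ on it, and put $a(m)=\mathbb EF_m$. From now on $z=H_0(1,\dots,1)/\sqrt N$, which is the normalized sum of the couplings. We split
$$H_0(\sigma)=\sqrt N\xi_N(m)\,z+\tilde H(\sigma),\qquad F_m=\sqrt N\xi_N(m)\,z+\tilde F_m,\tag{7}$$
with $\tilde H$ independent of $z$. Our main calculation shows that for small $m$ the single variable $z$ carries nearly all of any growing fluctuation.

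**Proposition.** *For fixed $p\ge3$ and $\beta\in(0,\infty]$, and for all $m$,*
$$\operatorname{Var}\tilde F_m\le C\,(1+Nm^{4p-4}).\tag{8}$$

Since $\operatorname{Var}\tilde F_m\le N$, we may assume $|m|\le m_0$ for a small constant $m_0\le1/2$. We take $\beta$ finite. All constants will stay bounded as $\beta\to\infty$, which gives the zero temperature case. Until (8) is proved, $F$ and $G$ refer to $\tilde H$ on $\Sigma=\Sigma_m$, and
$$s^2=\operatorname{Var}F,\qquad D=1+Nm^{4p-4}.$$

Introduce the unit vectors and overlaps
$$\hat\sigma=\frac{\sigma-m\mathbf 1}{\sqrt{N(1-m^2)}},\qquad r=\hat\sigma\cdot\hat\tau=\frac{R-m^2}{1-m^2}.$$
By (6), $1-r^2\le(1-R^2)/(1-m^2)^2\le4(1-\xi_N(R))$. For two replicas, Gaussian integration by parts then gives
$$\beta\,\mathbb E\langle1-r^2\rangle\le\frac4N\,\mathbb E\langle\tilde H\rangle\le4\sqrt{2\ln2}<5.\tag{9}$$

Permutations of the sites act transitively on $\Sigma$, so $\mathbb EG(\sigma)=1/|\Sigma|$. Let $\mathbb E_\sigma$ denote expectation with the weight $|\Sigma|G(\sigma)$. It describes the disorder given that a Gibbs sample equals $\sigma$. This weight is log-concave in $g$. Any quantity invariant under site permutations has the same law under $\mathbb E_\sigma$ as under $\mathbb E$.

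We first show that a weak quadratic attraction changes the free energy only by a constant.

**Lemma 2.** *Let $v\in\mathbb R^N$ and $W(\tau)=(v\cdot\hat\tau)^2$. Let $F_W$ be the free energy after $W$ is added. Then*
$$0\le\mathbb E(F_W-F)\le\frac1{|\Sigma|}\sum_\tau W(\tau)e^{5W(\tau)}.$$
*The same holds for $H_0$ on the whole cube, with $\hat\tau=\tau/\sqrt N$.*

*Proof.* Fix $\sigma$. For an arbitrary potential $W$, let $\Psi(W)=\mathbb EG_W(\sigma)$. The weight $G_W(\sigma)$ is jointly log-concave in $(g,W)$, so $\Psi$ is log-concave. It is also invariant under the stabilizer of $\sigma$. Therefore $\Psi(W)\le\Psi(\bar W)$, where $\bar W$ is the average of $W$ over this stabilizer.

The corresponding average of $\hat\tau$ is $r\hat\sigma$. For our $W$, Jensen's inequality thus gives $\bar W(\tau)\ge r^2W(\sigma)$, and $\bar W(\sigma)=W(\sigma)$. A concave function lies below its tangent, so by (9)
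$$\ln\frac{\Psi(\bar W)}{\Psi(0)}\le\beta\,\mathbb E_\sigma\langle\bar W(\sigma)-\bar W(\tau)\rangle\le W(\sigma)\,\beta\,\mathbb E\langle1-r^2\rangle\le5W(\sigma).$$
By convexity $F_W-F\le\sum_\tau W(\tau)G_W(\tau)$, and the claim follows. On the cube the argument is the same, with signed permutations as the group. ∎

For uniform $\tau$, the variable $\sqrt N\,r$ is uniformly subgaussian by Hoeffding's inequality. Hence there is an absolute $\kappa>0$ such that
$$\mathbb E(F_W-F)\le C\quad\text{for}\quad W=\kappa N(\hat\sigma\cdot\hat\tau)^2\quad\text{and for}\quad W=\kappa(g'\cdot\hat\tau)^2.\tag{10}$$
Here $\sigma$ is fixed and $g'$ is an independent standard Gaussian vector.

Next we compute the mean of $\tilde H$ under $\mathbb E_\sigma$. We use the standard harmonic analysis on $\Sigma_m$ [19]. Its $k$-th harmonic space contains unit vectors $\psi_k(\sigma)$, and the vectors of that space fixed by the stabilizer of $\sigma$ are the multiples of $\psi_k(\sigma)$. One can take $\psi_1(\sigma)=\hat\sigma$. The products $Z_k=\psi_k(\sigma)\cdot\psi_k(\tau)$ are the Hahn polynomials
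$$Z_k=\sum_{j=0}^k\frac{(-k)_j\,(k-N-1)_j\,(-d)_j}{(-N_+)_j\,(-N_-)_j\,j!},\qquad N_\pm=\frac{N(1\pm m)}2,\qquad r=1-\frac{Nd}{N_+N_-}.$$
Here $(x)_j$ is the rising factorial and $2d$ is the Hamming distance. For $k\le p$ the formula shows that $Z_k=r^k+O(1/N)$, coefficient by coefficient.

The covariance of $\tilde H$ is $NK(r)$, where $K=\xi_N(R)-\xi_N(m)^2$. This kernel is positive semidefinite and has zero average over $\tau$. Substituting $R=m^2+(1-m^2)r$ gives
$$K=\sum_{k=1}^pw_kZ_k,\qquad 0\le w_k=\tbinom pk\,m^{2p-2k}(1-m^2)^k+O(1/N).\tag{11}$$
So we may write $\tilde H=\sum_kH_k$, where $H_k=\sqrt{Nw_k}\;g_k\cdot\psi_k$ and the $g_k$ are independent standard Gaussian vectors. The vector $\mathbb E_\sigma g_k$ is fixed by the stabilizer of $\sigma$. Therefore
$$\mu(r):=\mathbb E_\sigma\tilde H(\tau)=\sum_{k=1}^pU_kZ_k(r),\qquad 0\le U_k=\mathbb E\langle H_k\rangle\le N\sqrt{2w_k\ln2}.$$

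For $k=1$ we need a better bound. Adding an independent copy of $H_1$ multiplies its amplitude by $\sqrt2$. By convexity this raises $\mathbb EF$ by at least $(\sqrt2-1)U_1$. The added term is at most $\kappa(g'\cdot\hat\tau)^2+Nw_1/(4\kappa)$, so (10) gives $U_1\le C(1+Nw_1)$. Altogether,
$$\mu(r)\le C\big(1+Nw_1|r|+N\sqrt{w_2}\,r^2+N|r|^3\big).$$
We have $Nw_1^2\le CD$. Because $p\ge3$, we also have $w_2\le C(m^2+1/N)$. So there are constants $b,t_0\in(0,1)$ such that, for all small enough $m_0$ and all $t\in[0,1]$,
$$t\mu(r)\le\frac\kappa2Nr^2+CD\qquad\text{whenever }|r|\le b\text{ or }t\le t_0.\tag{12}$$

Now consider a second copy of the system, with disorder $g^t=tg+\sqrt{1-t^2}\,g'$. Let $\langle\cdot\rangle_t$ be the average over $\sigma$ drawn from the first copy and $\tau$ drawn from the second. For fixed $\sigma$, put
$$Y=\frac1\beta\ln\sum_{\tau\in A}\exp\beta\Big(\tilde H^t(\tau)+\frac\kappa2Nr^2\Big),$$
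where $A=\{\tau:|r|\le b\}$ if $t>t_0$, and $A=\Sigma$ if $t\le t_0$. The function $(Y-\mathbb EF)_+$ is convex in $g$. Hargé's inequality lets us replace $\mathbb E_\sigma$ by $\mathbb E$, at the price of adding $t\mu(r)$ to $\tilde H^t$. With $W=\kappa Nr^2$, (10) and (12) give
$$\mathbb E_\sigma(Y-\mathbb EF)_+\le\mathbb E(F_W+CD-\mathbb EF)_+\le CD+s.\tag{13}$$
In other words, the glass seen from one of its own Gibbs samples is dominated on $A$ by a ferromagnet that is too weak to order.

This has two consequences. First, Jensen's inequality for $G^t$ conditioned on $A$ gives
$$\frac\kappa2N\sum_{\tau\in A}r^2G^t(\tau)\le(Y-F^t)_++\frac1\beta\,G^t(A)\ln\frac1{G^t(A)}.$$
Taking $\mathbb E_\sigma$ and using (13), we obtain
$$N\,\mathbb E\langle r^2\,1_{|r|\le b}\rangle_t\le C(D+s).\tag{14}$$
Second, the $G^t$-weight of $A\cap\{|r|\ge b^2/2\}$ is at most $\exp\beta(Y-F^t-\kappa Nb^4/8)$. Since $s\le\sqrt N$, we can choose $m_0$ so small that the right side of (13) is below $\kappa Nb^4/16$. Both $Y$ and $F^t$ are $\sqrt N$-Lipschitz. Concentration under $\mathbb E_\sigma$ then yields
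$$\mathbb E\langle1_{b^2/2\le|r|\le b}\rangle_t\le e^{-cN}\ \ (0\le t\le1),\qquad \pi(t):=\mathbb E\langle1_{|r|>b}\rangle_t\le e^{-cN}\ \ (t\le t_0).\tag{15}$$
A gap of this kind was proved for even $p$ on the whole cube in [20], by a different method.

It remains to bound $\pi(t)$ for $t$ near $1$. We use a doubling argument, related to the positive correlation argument of [21]. Given $g$ and its Gibbs sample $\sigma$, draw two conditionally independent copies of $g^t$, with Gibbs samples $\tau$ and $\tau'$. These two disorders have correlation $t^2$. With probability at least $\pi(t)^2$, both samples have overlap greater than $b$ in absolute value with $\sigma$. Given $g$, $\sigma$ and this event, they are independent and identically distributed. The conditional expectations therefore satisfy
$$\mathbb E(\hat\tau\cdot\hat\tau')^2=\|\mathbb E\,\hat\tau\hat\tau^{T}\|_{\rm HS}^2\ge\big(\mathbb E(\hat\sigma\cdot\hat\tau)^2\big)^2\ge b^4.$$
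So $|\hat\tau\cdot\hat\tau'|\ge b^2/2$ with conditional probability at least $\frac34b^4$. By (15),
$$\tfrac34b^4\,\pi(t)^2\le\pi(t^2)+e^{-cN}.$$
Thus $\rho(t)=\frac38b^4\max(\pi(t),e^{-cN})$ satisfies $\rho(t)^2\le\rho(t^2)$. The least $j$ with $t^{2^j}\le t_0$ has $2^j\le C/(1-t)$. Iterating $j$ times and using (15) gives
$$\pi(t)\le Ce^{-cN(1-t)}.\tag{16}$$

By (11), $NK(r)\le C(D+Nr^2)$. The Gaussian variance identity (see [9]), together with (14) and (16), now gives
$$s^2=N\int_0^1\mathbb E\langle K(r)\rangle_t\,dt\le C(D+s)+CN\int_0^1\pi(t)\,dt\le C(D+s).$$
Hence $s^2\le CD$, and the Proposition is proved. ∎

We return to the whole cube. Let $\Omega$ be the event that
$$|z|\le\ln N,\qquad|\tilde F_m-a(m)|\le(1+\sqrt N\,m^{2p-2})\ln^2N\quad\text{for all }m.\tag{17}$$
Each sector is a single symmetry class. So Lemma 1 and (8) give $\mathbb P(\Omega)\ge1-e^{-c\ln^2N}$. All quantities below have polynomially bounded moments, and the complement of $\Omega$ contributes $o(1)$ to them.

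Choose the interaction that repays the free energy cost of each magnetization, up to a detuning $u$:
$$V(m)=-a(m)-u(m),\qquad u=o(N).\tag{18}$$
All sectors then have the same free energy to leading order. An extra term $\varepsilon Nm^2$ gives $|m|\to1$ if $\varepsilon>0$, and $m\to0$ if $\varepsilon<0$. So (18) is the onset of ferromagnetism, and at low temperature it is an FM–SG transition point.

**Theorem A.** *Fix $p\ge3$ and $\beta\in(0,\infty]$. Let $f$ be convex and nondecreasing, with $f(0)=0$ and Lipschitz constant at most $\sqrt N(\ln N)^{-4p}$. There is a detuning $0\le u\le\sqrt N\ln^3N$ for which the model (5), (18) satisfies, on $\Omega$,*
$$f\Big(z-\frac1{\ln N}\Big)-C\ln^2N\le F\le f\Big(z+\frac1{\ln N}\Big)+C\ln^2N.\tag{19}$$
*Moreover, for every $q>0$,*
$$\mathbb E|\Delta|^q+\ln^{2q}N\asymp\mathbb E|f(z)|^q+\ln^{2q}N.\tag{20}$$
*The constants do not depend on $f$.*

By (3), $f(z)$ can be the correction of any Gaussian system with $L\le\sqrt N(\ln N)^{-4p}$, whatever its geometry, temperature or number of states.

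*Proof.* For $0\le m\le(\ln N)^{-4}$, put $\lambda_m=\sqrt N\,m^p$ and take the Legendre transform
$$u(m)=\max_{|y|\le2\ln N}\big(\lambda_my-f(y)\big).$$
For all other $m$, put $u(m)=\sqrt N\ln^3N$. Every slope of $f$ is within $2p/\sqrt N$ of some $\lambda_m$. Hence
$$f(y)-1\le\max_{0\le m\le(\ln N)^{-4}}\big(\lambda_my-u(m)\big)\le f(y)\qquad(|y|\le2\ln N).\tag{21}$$
By (7) and (17), the free energy of such a sector differs from $\lambda_mz-u(m)$ by at most
$$(2+\lambda_mm^{p-2})\ln^2N\le2\ln^2N+\frac{\lambda_m}{\ln N}.$$
Every other sector has free energy below $-\frac12\sqrt N\ln^3N$, which is less than $f(-2\ln N)$. The total $F$ exceeds the largest sector free energy by at most $\beta^{-1}\ln(N+1)$. So (21) gives (19).

A shift by $1/\ln N$ changes the normal density by a bounded factor on $|z|\le2\ln N$. Also $\mathbb Ef(z)_+^q\ge\frac12\mathbb E|f(z)|^q$. Thus (19) gives (20) with $F$ in place of $\Delta$. By (19), the median of $F$ is at most
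$$f(2/\ln N)+C\ln^2N\le\frac{2f(1)}{\ln N}+C\ln^2N$$
in absolute value. Since $f(1)^q\le C\,\mathbb E|f(z)|^q$, subtracting the median preserves the comparison. ∎

We can now list all possible corrections.

**Theorem B.** *(i) A probability law is the limit of $(F-c_N)/b_N$, for some Gaussian systems and some $c_N\in\mathbb R$, $b_N>0$, if and only if it is the law of $h(z)$ with $h:\mathbb R\to\mathbb R$ convex and nondecreasing.*

*(ii) A function $\zeta$ is the spectrum of a sequence of Gaussian systems with $L^2\le N$ if and only if it is convex and $0\le\zeta(q)\le q/2$.*

*For any fixed $p\ge3$ and $\beta\in(0,\infty]$, each such law and each such spectrum is attained by the model (5), (18), with a suitable $N$-dependent $u$.*

*Proof.* (i) Weak convergence implies convergence of the quantile functions on a dense set. So the convexity in (3) passes to the limit.

Conversely, we may assume $h(0)=0$. Apply Theorem A to
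$$f(y)=N^{1/8}\int_0^y\min\big(h'(x),N^{1/8}\big)\,dx.$$
Then $N^{-1/8}F\to h(z)$ in probability.

(ii) The quantity $1+\mathbb E|\Delta|^q$ is log-convex in $q$, and the upper bound is (4).

Conversely, write $\zeta(q)=\sup_{j\ge1}(\alpha_jq-\theta_j)$, using supporting lines at the rational points. The assumptions force $0\le\alpha_j\le1/2$ and $\theta_j\ge0$. Take
$$f(y)=(\ln N)^{-4p}\max_{j\le\ln N}N^{\alpha_j}\big(y-\sqrt{2\theta_j\ln N}\big)_+.$$
For $t\ge0$ we have
$$c\,e^{-(t+2)^2/2}\le\mathbb E(z-t)_+^q\le Ce^{-t^2/2}.\tag{22}$$
So $\mathbb Ef(z)^q=N^{\zeta(q)+o(1)}$, and (20) completes the proof. ∎

For example, the Gumbel, Tracy–Widom and lognormal laws all occur as corrections to the ground state energy of the tuned $3$-spin model.

The same calculation also settles the ordinary couplings, which produce far fewer spectra.

**Theorem C.** *Fix $p\ge3$ and $\beta\in(0,\infty]$ in (5).*

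*(i) In a uniform field, $V=Nhm$ with $h=N^{-\gamma}$ and $\gamma>0$, the spectrum is $\zeta(q)=q\,(\frac12-p\gamma)_+$.*

*(ii) Fix $\bar J>2+1/\beta$, and let $V=J_0N\xi_N(m)$ with $J_0=J_0(N)\in[0,\bar J]$. Every subsequential spectrum has the form*
$$\zeta(q)=(q/2-\theta)_+,\qquad0\le\theta\le\infty,$$
*and every such $\theta$ occurs. There is a finite size transition point $J_N$ such that $0<\theta<\infty$ requires $J_N-J_0\asymp\sqrt{\ln N/N}$. For $J_0\ge J_N-O(N^{-1/2})$ the spectrum is $q/2$.*

*(iii) In (ii), let $\beta<\infty$ and $J_0=J_N+O(N^{-1/2})$. Then the susceptibility $\chi=N^{-1}\partial^2F/\partial J_0^2$ satisfies $\mathbb E\chi^q\asymp N^{q-1/2}$ for every $q\ge1$.*

*Proof.* Let $a_*$ be the mean free energy at $V=0$. The bound (10) on the cube gives $a(m)\le a_*+C-\kappa Nm^2$. On $\Omega$,
$$|F_m-a(m)|\le C(1+\sqrt N|m|^p)\ln^2N\le C\ln^2N+\frac\kappa2Nm^2.\tag{23}$$
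Together these give $F_m\le\frac12(a_*+a(m))+C\ln^2N$. Maximizing over $m$ and taking expectations shows that $\max_m a(m)\ge a_*-C\ln^2N$. The function $a$ is even, so it has a maximizer $m_*$ with $0\le m_*\le C\ln N/\sqrt N$. Thus, on $\Omega$,
$$F_{m_*}\ge a_*-C\ln^2N,\qquad F_m\le a_*+C\ln^2N-\frac\kappa2Nm^2\quad\text{for all }m.\tag{24}$$

(i) By (24), the sectors with $|m|>C(h+\ln N/\sqrt N)$ lie below the sector $m_*$. By (23), $F$ is then within $C(1+\sqrt Nh^p)\ln^2N$ of a constant on $\Omega$. This is the upper bound on $\zeta$. By convexity of $\zeta$, it remains to match it at $q=2$ when $p\gamma<1/2$.

In site-dependent fields $h_i$, the mean free energy is even and convex in each $h_i$. So, up to $o(1)$, it can only decrease if we replace the uniform field by independent Gaussian fields with standard deviation $h'=h/\ln N$.

We have $1-\xi_N(R)\le p(1-R)$. By Gaussian interpolation, these random fields raise the mean free energy at least as much as multiplying $H_0$ by $(1+h'^2/p)^{1/2}$ does. At $V=0$ we have $\mathbb E\langle H_0\rangle\ge cN$, by the high temperature solution and monotonicity in $\beta$. Hence
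$$\mathbb EF\ge a_*+cNh^2/\ln^2N.$$
This gain is much larger than the fluctuations of $F$. By (24), the Gibbs measure is therefore concentrated on $m\ge ch/\ln^2N$. Finally,
$$\operatorname{Var}F\ge(\mathbb E\,zF)^2=N\big(\mathbb E\langle\xi_N(m)\rangle\big)^2\ge N^{1-2p\gamma-o(1)}.$$

(ii) Take $\varepsilon\in(0,1)$ with $\bar J\varepsilon\le\kappa/4$. Let $F_{\rm FM}$ be the free energy of the configurations with $m^p>\varepsilon^p$, and $F_{\rm SG}$ that of the others. By (24), on $\Omega$ we have $F_{\rm SG}=a_*+O(\ln^2N)$, and the corresponding Gibbs measure is concentrated on $m=o(1)$. Thus
$$F=\max(a_*,F_{\rm FM})+O(\ln^2N).\tag{25}$$

As in (3), write $F_{\rm FM}\overset d=f_1(z)$ with $f_1$ convex and nondecreasing. Increasing the coordinate $z$ of the disorder by $t$ raises $F_{\rm FM}$ by at least $ct\sqrt N$. By the Neyman–Pearson lemma, a translation of length $t$ changes $\Phi^{-1}(\mathbb P(A))$ by at most $t$, for any set $A$. So all slopes of $f_1$ lie in $[c\sqrt N,\sqrt N]$.

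Define $t_N$ by $f_1(t_N)=a_*$. Then (4), (22) and (25) give $\zeta(q)=(q/2-\theta)_+$, where
$$\theta=\lim\frac{(t_N)_+^2}{2\ln N}.$$
The median $f_1(0)$ increases with $J_0$ at a rate between $cN$ and $N$. It is below $a_*-cN$ at $J_0=0$, by (24). It is above $a_*+cN$ at $J_0=\bar J$, because of the configuration $(1,\dots,1)$. Let $J_N$ be the coupling at which it equals $a_*$. Then $t_N$ is continuous in $J_0$, and $t_N\asymp\sqrt N(J_N-J_0)$. This proves all the assertions.

(iii) We have
$$\chi=\beta N\operatorname{Var}_G\xi_N(m)=\sqrt N\,\partial_z\langle\xi_N(m)\rangle.$$
Thus $\chi\le\beta N$. Integration by parts gives $\mathbb E\chi\le\sqrt N$, a bound of the type found in [22]. The two together give the upper bound.

For the lower bound, freeze $\tilde H$ and regard $F_{\rm FM}-F_{\rm SG}$ as a function of $z$. On $\Omega$ its derivative lies in $[c\sqrt N,2\sqrt N]$. Its value is $O(\sqrt N)$ in probability, because $t_N=O(1)$. So with probability at least $1/2$ it vanishes at a point $z_0(\tilde H)$ with $|z_0|\le C$.

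Since $z$ is independent of $\tilde H$, we have $|z-z_0|\le N^{-1/2}$ with probability at least $c/\sqrt N$. Both phases then have Gibbs weight at least $c$, and so $\chi\ge cN$. ∎

The first two moments of the susceptibility therefore grow as $N^{1/2}$ and $N^{3/2}$ at the transition point. The free energy itself multiscales only slightly below that point, where rare samples are ferromagnetic.

We come back to the question of complexity. The last theorem shows that multiscaling gives a lower bound on the number of inequivalent kinds of configuration.

**Theorem D.** *Fix $k$. If each system in a sequence with $L^2\le N$ has at most $k$ symmetry classes, then its spectrum has at most $k$ linear pieces. Conversely, every function allowed by Theorem B(ii) that has $k$ linear pieces is the spectrum of an REM with $k$ independent Gaussian levels of suitable means and variances.*

*Proof.* Take $M$ as in Lemma 1 and write $M=\max_{j\le k}M_j$, where $M_j$ is the maximum over the $j$-th class. Each $M_j$ is log-concave. Let $y$ be the median of $F$, and put
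$$P_j=\mathbb P(M_j\ge y),\qquad\ell_j=\mathbb E(M_j-y\mid M_j\ge y).$$
The conditional law is also log-concave, so $\mathbb E(M_j-y)_+^q\asymp P_j\ell_j^q$. The variable $M-F$ has bounded moments. By (4),
$$1+\mathbb E|\Delta|^q\asymp1+\max_{j\le k}P_j\ell_j^q.$$
Some $j$ has $P_j\ge c/k$, and for that $j$ we have $1+P_j\ell_j^q\asymp\max(1,\ell_j)^q$. So $\zeta$ is a pointwise limit of maxima of $k$ affine functions of $q$. Such a limit has at most $k$ pieces.

For the converse, let the pieces be $\alpha_jq-\theta_j$, with $\alpha_1<\dots<\alpha_k$ and $0=\theta_1<\dots<\theta_k$. Take independent standard normal variables $z_j$ and the levels
$$H(j)=N^{\alpha_j}\big(z_j-\sqrt{2\theta_j\ln N}\big).$$
The median of $F$ is $o(N^{\alpha_1})+O(1)$, and (4) and (22) give the required spectrum. ∎

An Ising model with independent centered Gaussian couplings has one symmetry class, by gauge invariance. It therefore has no multiscaling, on any graph and at any temperature, however its replica symmetry is broken. In these models some deterministic bias is necessary, which supports the choice of the FM–SG border in [1]. A curved spectrum requires an unbounded number of classes, and Theorem B shows that the magnetization sectors of one $p$-spin glass are enough for all spectra.

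Two questions remain open here. The interaction (18) uses the exact means $a(m)$, and it would be interesting to find an explicit model with a curved spectrum that needs no such tuning. Also, the estimate (12) fails for $p=2$, and we do not know which corrections a ferromagnetic Sherrington–Kirkpatrick model can produce.
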